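# The Optimal Error of Graph Verification with Edge Counting Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reyzin and Srivastava showed that $k$ random edge counting queries verify a hidden $n$-vertex graph with error $(3/4)^k$, so that $O(\lg(1/\epsilon))$ queries give error $\epsilon$. We determine how far this can be improved. When $k(4/3)^k=o(n)$, their error is optimal up to a factor $1-o(1)$. For larger $k$ one can do much better. The optimal error is $(k/\lg n)^{-(1/4+o(1))k}$ when $\lg n\ll k\le n/\lg n$, and $n^{-(1/2+o(1))k}$ when $n/\lg n\ll k\ll n$. Overall, error $2^{-L}$ takes $\Theta(\min\{n,\,L/\lg(2+L/\lg n)\})$ queries for every $L\ge1$. The lower bounds hold for almost every graph, against adaptive verifiers that know the graph. We also give a polynomial-time fingerprint for real symmetric matrices, which verifies graphs within a constant factor of the optimal number of queries.

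## 1 Introduction

Suppose a laboratory has a map of which pairs of its $n$ reagents interact, and wants to audit it. An assay on a pool of reagents reports how many interacting pairs the pool contains. With a budget of $k$ assays, how unlikely can we make it that a wrong map passes the audit?

This is the verification problem of Reyzin and Srivastava [19]. We are given a graph $G$ on $V=\{1,\dots,n\}$ and must decide whether it equals a hidden graph $G^*$ on $V$.

- An **edge counting (EC) query** names a set $S\subseteq V$ and receives the number of edges of $G^*$ inside $S$.
- A **verifier** for $G$ is a randomized, possibly adaptive algorithm that knows $G$ and always accepts when $G^*=G$.
- Its **error** is its largest acceptance probability over all $G^*\ne G$.

Let $\epsilon(G,k)$ be the least error of a verifier making at most $k$ queries, and let $\epsilon(n,k)=\max_G\epsilon(G,k)$. We write $\lg$ for $\log_2$. A statement holds for *almost every* graph if it holds for a $1-o(1)$ fraction of the graphs on $V$.

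A uniformly random query exposes a wrong graph with probability at least $1/4$ [19], so $\epsilon(n,k)\le(3/4)^k$. This algorithm ignores $G$ when choosing its queries, and it chooses them independently. We show that neither choice costs anything for small $k$, and that correlated queries are far better for large $k$.

**Theorem 1** *Let $n\to\infty$ and $k=k(n)\ge1$.*

*(a) If $k(4/3)^k=o(n)$, then $\epsilon(n,k)=(1-o(1))(3/4)^k$.*

*(b) If $k=\omega(\lg n)$ and $k\le n/\lg n$, then $\lg\frac1{\epsilon(n,k)}=(\frac14+o(1))\,k\lg\frac{k}{\lg n}$.*

*(c) If $k=\omega(n/\lg n)$ and $k=o(n)$, then $\lg\frac1{\epsilon(n,k)}=(\frac12+o(1))\,k\lg n$.*

*(d) If $k\le n/3$, then $\lg\frac1{\epsilon(n,k)}=\Theta\big(k\lg(2+\frac k{\lg n})\big)$. If $k\ge2n$, then $\epsilon(n,k)=0$.*

*The same statements hold for $\epsilon(G,k)$, for almost every $G$.*

**Corollary 2** *For $L\ge1$, the number of queries needed to verify $n$-vertex graphs with error $\epsilon=2^{-L}$ is*
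$$\Theta\left(\min\left\{n,\ \frac{L}{\lg(2+L/\lg n)}\right\}\right),$$
*and it satisfies the sharper estimates of Table 1.*

| Range | Optimal number of queries |
|---|---|
| $\epsilon=\omega(\lg n/n)$ | $\lceil\log_{4/3}(1/\epsilon)\rceil$ or one fewer |
| $L=\omega(\lg n)$ and $L\le n/5$ | $(4+o(1))\,L/\lg(L/\lg n)$ |
| $L=\omega(n)$ and $L=o(n\lg n)$ | $(2+o(1))\,L/\lg n$ |
| $L=\Omega(n\lg n)$ | $\Theta(n)$ |

**Table 1.** Query complexity at error $\epsilon=2^{-L}$, as $n\to\infty$. Independent repetition uses $\lceil\log_{4/3}(1/\epsilon)\rceil$ queries.

For example, error $2^{-n}$ takes $\Theta(n/\lg n)$ queries, where repetition uses $\Theta(n)$.

The verifiers for (a)–(c) are nonadaptive, and their queries do not depend on $G$. We do not claim polynomial running time for those in (b) and (c). Section 4.1 gives a polynomial-time verifier that loses only a constant factor in the number of queries.

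After reviewing earlier work, we present the lower bounds and then the verifiers.

## 2 Previous Work

Reyzin and Srivastava [19] introduced verification with **EC** queries and proved the $O(\lg(1/\epsilon))$ bound. They also extended their test to symmetric matrices, as a quadratic analogue of Freivalds' fingerprint [8]. Rashtchian, Woodruff and Zhu [18] obtain the same $O(\lg(1/\epsilon))$ bound, again by repetition, for related matrix tests with bilinear queries. Verification with other oracles is studied by Kannan, Mathieu and Zhou [11] and by Liu and Mukherjee [14]. Apart from the elementary $O(n)$ bound of Proposition 9, we know of no earlier improvement on repetition for **EC** queries. Nor do we know of an earlier lower bound in terms of $\epsilon$.

Learning with **EC** queries is better understood. Grebinski and Kucherov [9] show that $\Theta(n^2/\lg n)$ queries learn an arbitrary graph. Choi and Kim [3] treat sparse graphs by combining anticoncentration with a union bound, a method we also use. The principle that a counting query on $m$ items carries about $\frac12\lg m$ bits goes back to work on coin weighing [6].

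Our verifiers rely on the linear and quadratic Littlewood–Offord inequalities of Erdős [5] and of Kwan and Sauermann [13]. They also need to know that few quadratic forms are highly concentrated. Structural results of this kind appear in [4, 12, 17], and the counting viewpoint is due to Ferber et al. [7] in the linear case. We prove the version we need as Lemma 12. Its proof borrows Halász's Fourier method [10], decoupling of characteristic functions as in [12], and dissociated sets as in Chang's lemma [2].

## 3 Lower Bounds

We identify a query with its indicator vector in $\{0,1\}^n$. A *list* is a sequence $X=(x_1,\dots,x_k)$ of queries, so there are $2^{kn}$ lists. Throughout the paper,
$$t=k/\lg n,$$
and $t_0$ is a sufficiently large absolute constant.

Call $G$ *$(k,\gamma)$-hard* if there is a random graph $H\ne G$ such that, for every list $X$, the graphs $H$ and $G$ give the same answers to $X$ with probability at least $\gamma$.

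**Proposition 3** *If $G$ is $(k,\gamma)$-hard, then $\epsilon(G,k)\ge\gamma$. Even if two-sided error is allowed, every $k$-query algorithm has error at least $\gamma/(1+\gamma)$.*

*Proof.* Fix the coins of the algorithm, and let $X$ be the list it asks when $G^*=G$. It behaves identically on every graph that agrees with $G$ on $X$. So if it accepts $G$ with probability $\alpha$, it accepts $H$ with probability at least $\alpha\gamma$. Taking $\alpha=1$ gives the first claim. Two-sided error $\epsilon$ gives $\epsilon\ge(1-\epsilon)\gamma$, which is the second. $\square$

We first show that repetition is optimal for small $k$.

**Theorem 4** *If $k(4/3)^k=o(n)$, then almost every graph is $(k,(1-o(1))(3/4)^k)$-hard.*

*Proof.* Put $p=(3/4)^k$. Call a tuple $(a,b,c,d)$ of distinct vertices *switchable* if $ac,bd$ are edges of $G$ and $ad,bc$ are not. To obtain $H$, choose a switchable tuple uniformly and flip these four pairs. The answer to a query $x$ changes by $-(x(a)-x(b))(x(c)-x(d))$. Call a tuple *invisible* to $X$ if this product vanishes for every query of $X$.

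Fix $X$, and choose $a,b,c,d$ independently and uniformly from $V$. Let $I=\{i:x_i(a)\ne x_i(b)\}$. Given $a,b$, the tuple is invisible exactly when $c$ and $d$ agree on all queries in $I$. By Cauchy–Schwarz this has probability at least $2^{-|I|}$. Writing $\chi_T(v)=(-1)^{\sum_{i\in T}x_i(v)}$, we have
$$\mathbb E\,2^{-|I|}=\mathbb E\prod_{i=1}^k\Big(\tfrac34+\tfrac14(-1)^{x_i(a)+x_i(b)}\Big)=\sum_{T\subseteq[k]}\big(\tfrac34\big)^{k-|T|}\big(\tfrac14\big)^{|T|}\big(\mathbb E\chi_T(a)\big)^2\ge p.$$
So at least $pn^4-6n^3=(1-o(1))pn^4$ tuples of distinct vertices are invisible to $X$.

Now let $G$ be uniformly random. Fix a set of $M\ge pn^4/2$ tuples of distinct vertices, and let $F$ count its switchable members, so that $\mathbb EF=M/16$. Let $m_e$ be the number of its tuples in which the pair $e$ is one of $ac,ad,bc,bd$. Flipping $e$ changes $F$ by at most $m_e$. Since $m_e\le8n^2$ and $\sum_em_e=4M$, we have $\sum_em_e^2\le32n^2M$.

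Take $\eta=(2^{13}k/(pn))^{1/2}=o(1)$. The bounded differences inequality [15] gives
$$\mathbb P\big[|F-M/16|\ge\eta M/16\big]\le2\exp\Big(-\frac{\eta^2M}{2^{12}n^2}\Big)\le2e^{-kn}.$$
Apply this to the set of all tuples, and to the set of invisible tuples of each of the $2^{kn}$ lists. For almost every $G$ and every $X$, at least a $(1-o(1))p$ fraction of the switchable tuples are then invisible to $X$. $\square$

For larger $k$ we need larger changes to $G$. We find them by bounding the number of possible answers.

**Lemma 5** *If $Y\in\{0,1\}^{q\times m}$, then $Yu$ takes at most $\binom{m+q}{q}q^{q/2}$ values as $u$ ranges over $\{0,1\}^m$.*

*Proof.* The cubes $Yu+[0,1)^q$ are disjoint for distinct values of $Yu$. They lie in the zonotope generated by the columns of $Y$ and the $q$ unit vectors. The volume of a zonotope is the sum of the absolute determinants of the $q$-subsets of its generators [20]. Hadamard's inequality bounds each determinant by $q^{q/2}$. $\square$

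**Proposition 6** *Fix $0<\kappa<1/2$ and $c>1/(2-4\kappa)$. If $n^{1/4}\le k\le\kappa n$, then almost every graph is $(k,\gamma)$-hard with $\lg(1/\gamma)=(c+o(1))k\lg k$.*

*Proof.* Let $m=\lceil ck\lg k\rceil$, and fix $\lfloor\binom n2/m\rfloor$ disjoint blocks of $m$ vertex pairs. To obtain $H$, choose a block uniformly and flip a uniformly random nonempty subset of it.

Fix $X$. Call a block *rigid* if every nonempty set of flips in it changes some answer. This depends only on the restriction of $G$ to the block. By Lemma 5, at most $2^{(1/2+o(1))k\lg k}$ of the $2^m$ restrictions are rigid. So for random $G$, all blocks are rigid with probability at most
$$2^{-(1-\frac1{2c}-o(1))n^2/2}=o(2^{-\kappa n^2}).$$
By a union bound, almost every $G$ has a nonrigid block for every $X$. We can therefore take $\gamma=2^{-m}/n^2$. $\square$

When $k\le n/\lg n$, the constant $1/2$ can be halved. The idea is to move edges between two vertices that at most half of the queries separate.

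**Theorem 7** *If $t_0\lg n\le k\le n/\lg n$, then almost every graph is $(k,\gamma)$-hard with $\lg(1/\gamma)\le\frac k4(\lg t+O(\lg\lg t))$.*

*Proof.* Split $V$ into $A$ and $B$ with $|A|=\lfloor n/3\rfloor$. For distinct $a,b\in A$, define $\sigma=\sigma^{ab}\in\{0,\pm1\}^B$ by $\sigma_w=G(b,w)-G(a,w)$, where $G(\cdot,\cdot)$ is the adjacency matrix. For random $G$, the entries of $\sigma$ are independent, and equal $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$.

For a nonempty $S\subseteq\operatorname{supp}\sigma$, *swapping* $S$ exchanges the status of $aw$ and $bw$ for every $w\in S$. This produces a graph other than $G$, and changes the answer to $x$ by
$$(x(a)-x(b))\sum_{w\in S}\sigma_wx(w).\tag{1}$$
To obtain $H$, choose $(a,b)$ uniformly and swap the set that the rule of Lemma 8 below produces from $\sigma^{ab}$. If the rule gives up, let $H$ be any graph other than $G$.

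Fix $X$. At most $k+1$ vectors in $\mathbb R^k$ can have pairwise negative inner products. Applying this to the vectors $((-1)^{x_i(a)})_{i\le k}$, any $k+2$ vertices include two that at most $q=\lfloor k/2\rfloor$ queries separate. So we can greedily choose at least $(|A|-k-1)/2\ge n/7$ disjoint such pairs in $A$. This choice depends only on $X$.

For each chosen pair, let $Y$ be the matrix whose rows are the separating queries restricted to $B$, padded with zero rows to height $q$. The vectors $\sigma^{ab}$ of disjoint pairs are independent. By Lemma 8, they are all bad for their matrices with probability at most $2^{-8kn/7}=o(2^{-kn})$.

Thus, for almost every $G$, every list has a chosen pair that is not bad. By (1), we can take $\gamma=\gamma_0/n^2$. Since $\lg n\le k$, this has the stated size. $\square$

**Lemma 8** *Let $k,B,q$ and the distribution of $\sigma$ be as above, with $n$ large. There is a $\gamma_0$ with $\lg(1/\gamma_0)\le\frac k4(\lg t+O(\lg\lg t))$, and a randomized rule that maps $\sigma$ to a nonempty $S\subseteq\operatorname{supp}\sigma$ or gives up, with the following property.*

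*For $Y\in\{0,1\}^{q\times B}$ with columns $Y_w$, call $\sigma$ bad if the rule outputs a set with $\sum_{w\in S}\sigma_wY_w=0$ with probability less than $\gamma_0$. Then for every $Y$, we have $\mathbb P[\sigma\text{ is bad}]\le2^{-8k}$.*

*Proof.* We consider two ranges of $k$.

*Case 1: $k>n^{1/4}$.* Let $m=\lceil\frac k4\lg k+k\lg\lg k\rceil$, so that $m\le(\frac14+o(1))n$. The rule outputs a uniformly random nonempty subset of the first $m$ elements of $\operatorname{supp}\sigma$. It gives up if there are fewer than $m$. The size of the support is binomial with mean at least $n/3$, so this happens with probability $2^{-\Omega(n)}\le2^{-9k}$.

Condition on a support of size at least $m$. The signs on its first $m$ elements are uniform. Consider the sum $\sum_w\sigma_wY_w$ over these elements. If a different sign pattern gives the same sum, then the set $S$ on which the two patterns differ satisfies $\sum_{w\in S}\sigma_wY_w=0$. By Lemma 5, the probability that no such pattern exists is at most
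$$2^{-m}\binom{m+q}qq^{q/2}\le2^{-\frac k2\lg\lg k+O(k)}\le2^{-9k}.$$
So we can take $\gamma_0=2^{-m}$. In this range $\lg k=\lg t+O(\lg\lg t)$, as required.

*Case 2: $k\le n^{1/4}$.* Let $g=\lceil n^{1/4}\rceil$ and $s=\lceil2t\lg t\rceil\le k$. Split $B$ into $16k$ parts, each of size $\Omega(n^{3/4})$. The rule proceeds as follows.

- Choose a part uniformly. Give up if it contains fewer than $sg$ elements of $\operatorname{supp}\sigma$.
- Divide the first $sg$ such elements, in order, into $s$ groups of size $g$.
- Choose sets $\pi,\pi'$ independently, each with one uniformly random element from each group. Output $S=\pi\triangle\pi'$, or give up if $\pi=\pi'$.

Fix a part. Since $sg=O(\sqrt n)$, it contains enough of the support with probability at least $0.9$. Condition on such a support. Let $\tau$ be $\sigma$ with the signs on $\pi$ reversed, and define $Z(\pi)=\sum_{w\in\pi}\tau_wY_w$ and $Z(\pi')=\sum_{w\in\pi'}\tau_wY_w$. Then $\tau,\pi,\pi'$ are independent, and
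$$\sum_{w\in\pi\triangle\pi'}\sigma_wY_w=Z(\pi')-Z(\pi).$$

Given $\tau$, the vectors $Z(\pi)$ and $Z(\pi')$ are independent and identically distributed. Each of their coordinates has variance at most $s$. By Markov's inequality, $Z(\pi)$ lies within distance $2\sqrt{sq}$ of its mean with probability at least $3/4$. The number of lattice points in this ball is at most the volume of a ball of radius $2.5\sqrt{sq}$. That volume is at most
$$(2\pi e/q)^{q/2}(2.5\sqrt{sq})^q\le(107s)^{q/2}=:K.$$
Points of the ball with probability below $1/(4K)$ have total probability at most $1/4$. Hence, with probability at least $1/2$ over $(\sigma,\pi)$,
$$\mathbb P_{\pi'}[Z(\pi')=Z(\pi)]\ge1/(4K).$$

By averaging, at least a third of the sign patterns $\sigma$ satisfy this for at least a quarter of the choices of $\pi$. For those patterns, $Z(\pi')=Z(\pi)$ with probability at least $1/(16K)$. Moreover,
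$$\mathbb P[\pi=\pi']=g^{-s}\le t^{-k/2}\le1/(32K),$$
because $K\le(321\,t\lg t)^{k/4}$ and $t\ge t_0$.

So each part, independently with probability at least $0.3$ over $\sigma$, is one on which the rule succeeds with probability at least $1/(32K)$. There is no such part with probability at most $0.7^{16k}\le2^{-8k}$. We can take $\gamma_0=1/(512kK)$. $\square$

## 4 Better Verifiers

We begin with the elementary bound for zero error. A similar vertex-by-vertex check is used in [14] for a different oracle.

**Proposition 9** *Every graph can be verified deterministically with at most $2n$ queries.*

*Proof.* For each vertex $v\ne n$, query its neighborhood in $G$, with and without $v$. If the answers agree with $G$, then every edge of $G$ is in $G^*$. The query $V$ then excludes additional edges. $\square$

A *difference matrix* is a symmetric matrix $D$ with zero diagonal and entries in $\{0,\pm1\}$. We also view it as the graph of its nonzero entries. Put $Q_D(x)=\sum_{u<v}D_{uv}x(u)x(v)$. When $D$ is the difference of the adjacency matrices of $G^*$ and $G$, the query $x$ detects the discrepancy exactly when $Q_D(x)\ne0$.

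For uniform $x\in\{0,1\}^n$, let $\rho(D)=\mathbb P[Q_D(x)=0]$. We use three known facts.

- **(F1)** If $D\ne0$, then $\rho(D)\le3/4$ [19].
- **(F2)** A real linear form in $x$ with $h\ge1$ nonzero coefficients takes any given value with probability at most $h^{-1/2}$ [5].
- **(F3)** There is an absolute constant $C_0\ge1$ such that the following holds. If no assignment to $h-1$ variables determines the value of a real quadratic polynomial in $x$, then it takes any given value with probability at most $C_0h^{-1/2}$ [13, Theorem 1.1].

In particular, (F3) gives $\rho(D)\le C_0h^{-1/2}$ whenever $D$ contains a matching of size $h$.

Call a difference matrix $D'$ on an index set $U$ *$N$-concentrated* if $|U|\le N$ and, for some affine function $\ell$ with integer coefficients, $\mathbb P[Q_{D'}(x)+\ell(x)=0]\ge N^{-1/2}$. Lemma 12 below shows that each $U$ carries only $2^{O(N\lg^6N)}$ such matrices.

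Our verifiers draw a uniformly random list, conditioned on a few likely events. They accept if all answers agree with $G$.

**Theorem 10** *If $n\ge2$ and $t\ge t_0$, then $\lg\frac1{\epsilon(n,k)}\ge\frac k4(\lg t-O(\lg\lg t))$.*

*Proof.* Set
$$N=\lfloor t/\lg^7t\rfloor,\qquad\eta=1/\lg t,\qquad\rho_0=C_0\lfloor N/4\rfloor^{-1/2}.$$
Call $D\ne0$ *elusive* if $\rho(D)>\rho_0$. An elusive $D$ has two useful properties.

First, every principal submatrix $D[U]$ with $|U|\le N$ is $N$-concentrated. To see this, fix the variables outside $U$ in the most favorable way.

Second, by (F3), $D$ has no matching of size $\lfloor N/4\rfloor$. So it has a vertex cover $J$ with $|J|\le N/2$, and we fix one. The columns $c_w$ of $D$ with $w\notin J$ are supported on $J$, and
$$Q_D(x)=Q_{D[J]}(x)+\sum_{w\notin J}(c_w\cdot x)\,x(w).\tag{2}$$
Once $x$ is fixed on $J$, this is an affine function of the other coordinates.

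Call a vector in $\{0,\pm1\}^n$ *sparse* if it has at most $N$ nonzero entries. There are at most $(2n+1)^N\le2^{3k/\lg^7t}$ sparse vectors. For a uniformly random list, consider two events.

- $\mathcal E_1$: every elusive $D$ with at most $N$ nonisolated vertices is detected.
- $\mathcal E_2$: every nonzero sparse $c$ has $c\cdot x_i\ne0$ for at least $(\frac12-\eta)k$ indices $i$.

By Lemma 12, the event $\mathcal E_1$ concerns at most $(n+1)^N2^{O(N\lg^6N)}=2^{O(k/\lg t)}$ matrices. By (F1), each is missed with probability at most $(3/4)^k$. For $\mathcal E_2$, a nonzero $c$ has $c\cdot x_i\neq0$ with probability at least $1/2$. By Hoeffding's inequality, $c$ fails with probability at most $e^{-2\eta^2k}$. Union bounds give $\mathbb P[\mathcal E_1\cap\mathcal E_2]\ge4/5$. The verifier conditions on $\mathcal E_1\cap\mathcal E_2$.

Fix $D\ne0$. If $D$ is not elusive, a uniform list misses it with probability at most $\rho_0^k$. If it is elusive and has at most $N$ nonisolated vertices, then $\mathcal E_1$ guarantees detection.

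Otherwise, the set $W$ of nonisolated vertices outside $J$ has size at least $N/2$. Let $f_i$ be the fraction of $w\in W$ with $c_w\cdot x_i\ne0$. On $\mathcal E_2$ we have $\sum_if_i\ge(\frac12-\eta)k$, so at least $(\frac12-2\eta)k$ indices have $f_i\ge\eta$.

This last condition depends only on the restrictions of the queries to $J$. Fix restrictions that satisfy it. Under the uniform distribution, the other coordinates remain independent and uniform. By (2) and (F2), each query with $f_i\ge\eta$ misses $D$ with probability at most $(\eta N/2)^{-1/2}$, independently of the others.

Thus, for every $D\neq0$,
$$\mathbb P[\mathcal E_1\cap\mathcal E_2\text{ and }D\text{ is missed}]\le\max\big\{\rho_0^k,\ (\eta N/2)^{-(1/4-\eta)k}\big\}\le2^{-\frac k4(\lg t-O(\lg\lg t))}.\tag{3}$$
Conditioning multiplies this by at most $5/4$. $\square$

When $k=\omega(n/\lg n)$, the bound (3) is $2^{-\omega(n)}$. We can then afford to exclude all the swaps of Theorem 7, and more.

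**Theorem 11** *If $k=\omega(n/\lg n)$ and $k\le n$, then $\lg\frac1{\epsilon(n,k)}\ge(\frac12-o(1))k\lg n$.*

*Proof.* Keep the notation of the previous proof. Now $t$ and $N$ are both $n^{1-o(1)}$. Fix an integer $r\ge3$, and put $\delta=2^{-r}$, $m=3^r$ and $g=\lfloor N/(2m)\rfloor$.

Given an elusive $D$, repeatedly remove from $V\setminus J$ a group of $m$ vertices with pairwise distinct columns. If $g$ groups are removed, stop and call $D$ *diverse*. If the process gets stuck earlier, call $D$ *repetitive*.

For a repetitive $D$, let $U$ consist of $J$ and the removed vertices, so that $|U|\le N$. The columns outside $U$ are sparse and take fewer than $m$ values. Together with $U$ and $D[U]$, they determine $D$. By Lemma 12, the number of repetitive matrices is at most
$$(n+1)^N\,2^{O(N\lg^6N)}\,(2n+1)^{mN}\,m^n=2^{O(n)}.$$

Consider two further events.

- $\mathcal E_3$: every repetitive $D$ is detected.
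- $\mathcal E_4$: for any $m$ distinct sparse vectors, at most $2\delta k$ queries are orthogonal to all of them.

By (3) and a union bound, $\mathbb P[(\mathcal E_1\cap\mathcal E_2)\setminus\mathcal E_3]=o(1)$.

For $\mathcal E_4$, recall that a $d$-dimensional subspace projects injectively onto some $d$ coordinates. It therefore contains at most $3^d$ points of $\{0,\pm1\}^n$ and at most $2^d$ points of $\{0,1\}^n$. So $m$ distinct sparse vectors have rank at least $r$, and a uniform query is orthogonal to all of them with probability at most $\delta$. Hence $\mathcal E_4$ fails with probability at most $(2n+1)^{mN}e^{-2\delta^2k}=o(1)$.

The verifier conditions on all four events, which hold together with probability at least $1/2$. It detects every repetitive matrix. It misses a nonzero matrix that is not elusive with probability at most $2\rho_0^k=n^{-(1/2-o(1))k}$.

Suppose $D$ is diverse. Say that a query *kills* a group if it is orthogonal to all the columns of that group. On $\mathcal E_4$, each group is killed by at most $2\delta k$ queries. So at most $4\delta k$ queries kill more than half of the groups. Every other query gives at least $g/2$ nonzero coefficients $c_w\cdot x$ in (2).

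Again, this condition depends only on the restrictions of the queries to $J$. Applying (F2) as before, the verifier misses $D$ with probability at most
$$2(g/2)^{-(1-4\delta)k/2}=n^{-(1/2-2\delta-o(1))k}.$$
Since $r$ was arbitrary, the theorem follows. $\square$

**Lemma 12** *For $N\geq2$, the number of $N$-concentrated matrices on a given index set $U$ is $2^{O(N\lg^6N)}$.*

*Proof.* We may assume $N$ is large. Put $l=\lg N$. We describe an $N$-concentrated matrix $D$ using $O(Nl^6)$ bits. Write $e(u)=e^{2\pi iu}$, and let $\|u\|$ be the distance from $u$ to the nearest integer. We use the inequality $|\cos\pi u|\le2^{-\|u\|^2}$.

*Step 1: a large Fourier coefficient.* Let $f=Q_D+\ell$ vanish with probability at least $N^{-1/2}$. Fix an odd integer $p\in[2\sqrt N,3\sqrt N]$. Since
$$N^{-1/2}\le\mathbb P[f\equiv0\bmod p]=\frac1p\sum_{j=0}^{p-1}\mathbb E\,e(jf/p),$$
some $\theta=j/p$ with $j\ne0$ satisfies $|\mathbb E\,e(\theta f)|^2\ge1/(4N)$. Record $\theta$. As $p$ is odd, $\beta=\|2\theta\|$ is at least $1/p$.

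Binary labels give $\lceil l\rceil$ bipartitions of $U$ that together separate all pairs. It therefore suffices to fix a bipartition $U=P\cup W$ and describe, in $O(Nl^5)$ bits, the columns $c_w\in\{0,\pm1\}^P$ of the $P\times W$ block of $D$.

*Step 2: decoupling.* Let $z$ be the difference of two independent uniform vectors in $\{0,1\}^P$. Apply Cauchy–Schwarz to the expectation over the coordinates in $W$, expand the square, and then average over those coordinates. This gives
$$\frac1{4N}\le\mathbb E_z\prod_{w\in W}|\cos(\pi\theta\,c_w\cdot z)|\le\mathbb E_z\,2^{-\sum_w\|\theta c_w\cdot z\|^2}.$$
So the event $\mathcal A=\{\sum_w\|\theta c_w\cdot z\|^2\le2l\}$ has probability at least $1/(4N)-N^{-2}\ge1/(8N)$.

For $u\in\mathbb R^P$, define
$$d(u)=\mathbb E\big[\|u\cdot z\|^2\mid\mathcal A\big]^{1/2},\qquad\Delta(u)=\sum_{j\in P}\|u_j\|^2.$$
The function $d$ is subadditive. With $d_w=d(\theta c_w)$, we have $\sum_wd_w^2\le2l$.

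*Step 3: a packing bound.* Suppose $u_1,\dots,u_M$ satisfy $d(u_i)\le1/10$ for all $i$, and $\Delta(u_i-u_j)>2l$ for all $i\ne j$. We claim that $M\le64N$.

We have $\mathbb E[\cos(2\pi u_i\cdot z)\mid\mathcal A]\ge1-2\pi^2d(u_i)^2\ge1/2$. Also, $\mathbb E\,e(u\cdot z)=\prod_j\cos^2(\pi u_j)\le2^{-\Delta(u)}$ for every $u$. Therefore
$$\frac1{8N}\cdot\frac{M^2}4\le\mathbb E\Big|\sum_ie(u_i\cdot z)\Big|^2\le M+\frac{M^2}{N^2}.$$
For $N\ge64$, this proves the claim.

*Step 4: a few columns approximate the rest.* Let $r=\lceil l\rceil+7$, so that $2^r>64N$. At most $200r^2l$ columns have $d_w>1/(10r)$. Record these in full, at a cost of $O(Nl^3)$ bits.

For every other column, let $\lambda_w\ge1$ be the largest power of two satisfying $\lambda_wd_w\le1/(10r)$ and $\lambda_w\beta\le1/2$. There are $O(l)$ possible values, and we record each $\lambda_w$. By maximality, either $1/\lambda_w<20rd_w$ or $\lambda_w\beta>1/4$. Hence
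$$\sum_w(\lambda_w\beta)^{-2}\le\sum_w\big(400r^2p^2d_w^2+16\big)=O(Nl^3).\tag{4}$$

Consider the class of columns with $\lambda_w=\lambda$. Choose a maximal subset $R$ of this class such that
$$\Delta\Big(\lambda\theta\sum_{w\in R}a_wc_w\Big)>2l\quad\text{for all nonzero }a\in\{0,\pm1\}^R.$$
Then $|R|<r$. Otherwise, the $2^r$ subset sums of $r$ of the vectors $\lambda\theta c_w$ would contradict Step 3. Record the columns of $R$ in full. Over all classes, this costs $O(Nl^2)$ bits.

Let $c_w$ be another column of the class. By the maximality of $R$, some $\{0,\pm1\}$-combination $y$ of the columns of $R$ satisfies $\Delta(\lambda\theta(c_w-y))\le2l$. Record its coefficients, using $O(l)$ bits.

*Step 5: corrections.* The decoder guesses the entry $c_w(j)$ to be the value $a\in\{0,\pm1\}$ minimizing $\|\lambda\theta(a-y_j)\|$, breaking ties in a fixed way.

Since $\lambda\beta\le1/2$, we have $\|2\lambda\theta\|=\lambda\beta$, and so $\|\lambda\theta\|\ge\lambda\beta/2$. By the triangle inequality, a wrong guess forces $\|\lambda\theta(c_w(j)-y_j)\|\ge\lambda\beta/4$. Column $w$ therefore has at most $32l(\lambda\beta)^{-2}$ wrong guesses.

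By (4), there are $O(Nl^4)$ wrong guesses in total. Each is corrected with $O(l)$ bits, which completes the description. $\square$

We can now assemble the main result.

*Proof of Theorem 1 and Corollary 2.* Proposition 3 turns each hardness statement into a lower bound on $\epsilon(G,k)$ for almost every $G$. The verifiers work for every $G$.

Part (a) follows from Theorem 4 and (F1). Part (b) follows from Theorems 7 and 10. Part (c) follows from Theorem 11 and Proposition 6, with $\kappa$ arbitrarily small and $c$ arbitrarily close to $1/2$.

For (d), the upper bounds on the error are (F1) when $t<t_0$, Theorem 10 when $t\ge t_0$, and Proposition 9. The lower bounds come from:

- Theorem 4, when $t\le1$;
- Theorem 7 with $\lceil t_0\lg n\rceil$ queries and monotonicity in $k$, when $1<t<t_0$;
- Theorem 7, when $t\ge t_0$ and $k\le n/\lg n$;
- Proposition 6 with $\kappa=1/3$ and $c=2$, when $n/\lg n<k\le n/3$.

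The corollary follows by inverting these estimates, since $\epsilon(n,k)$ is nonincreasing in $k$. For the first row of Table 1, every $k\le\log_{4/3}(1/\epsilon)$ satisfies the hypothesis of (a). For the second, $L\le n/5$ gives $4L/\lg(L/\lg n)\le(0.8+o(1))n/\lg n$, which is within the range of (b). $\square$

### 4.1 Relation to Fingerprinting

The fingerprint of [19] compares symmetric matrices $A$ and $B$ through the values $v^TAv$ and $v^TBv$ at random vectors $v\in\{0,1\}^n$. Over the reals, correlated vectors improve its error as well, and they can be sampled efficiently.

We use small-bias spaces [1, 16]. There is an absolute constant $C$ such that, for $n\ge2$ and $0<\delta<1/2$, one can construct in time $\mathrm{poly}(n,1/\delta)$ a sequence of at most $\delta^{-C}\lg n$ vectors in $\{0,1\}^n$ with the following property. For every $T\subseteq V$ with $1\le|T|\le4$, the average of $(-1)^{\sum_{v\in T}x(v)}$ over the sequence has absolute value at most $\delta$.

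**Theorem 13** *For $n\ge2$ and $t\ge t_0$, one can sample at most $k$ vectors $v\in\{0,1\}^n$ in time $\mathrm{poly}(n,k)$ so that, for all real symmetric $A\ne B$,*
$$\mathbb P[v^TAv=v^TBv\text{ for every sampled }v]\le t^{-\Omega(k)}.$$

*Proof.* Put $D=A-B$ and $q(S)=\mathbf 1_S^TD\mathbf 1_S$. Four quadratic values determine a bilinear value, because
$$2\,\mathbf 1_S^TD\mathbf 1_T=q(S\cup T)+q(S\cap T)-q(S\setminus T)-q(T\setminus S).$$

Let $s=\lfloor t^c\rfloor$ and $\delta=(s+1)^{-2}$. Choose the constant $c>0$ so small that the small-bias sequence has length at most $k/9$. Repeat the whole sequence to obtain $h_1,\dots,h_M$ with $k/18\le M\le k/9$. Draw $r_1,\dots,r_M\in\{0,1\}^n$ uniformly. We make two kinds of tests.

- Test whether $h_i^TDh_i=0$, for each $i$.
- For each of the $2M$ vectors $x$ among the $h_i$ and $r_i$, test whether $x^TDy=0$ for a fresh uniform $y\in\{0,1\}^n$.

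This uses $9M\le k$ quadratic values.

Let $\mathbb E_h$ denote the average over the $h_i$. For a polynomial of degree at most four, $\mathbb E_h$ differs from the uniform average by at most $\delta$ times the $\ell_1$ norm of its Fourier coefficients. This norm is submultiplicative.

Suppose $D$ has at most $s$ nonzero columns. Then $f(x)=x^TDx$ is a nonzero function with fewer than $(s+1)^2$ nonzero Fourier coefficients. Scale it so that $\mathbb Ef^2=1$. Its squared $\ell_1$ norm is then less than $1/\delta$, so $\mathbb E_hf^2>0$. Some test of the first kind detects $D$.

Otherwise, fix $s$ nonzero columns, and let $u$ be one of them.

If $u$ has at most $s$ nonzero entries, scale $f(x)=u\cdot x$ so that $\mathbb Ef^2=1$. Then $\mathbb Ef^4\le3$, and the squared $\ell_1$ norm of $f$ is at most $s+1$. So $\mathbb E_hf^2\ge s/(s+1)$ and $\mathbb E_hf^4\le4$. By Cauchy–Schwarz, $u\cdot h_i\ne0$ for at least $M/5$ indices.

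If $u$ has more than $s$ nonzero entries, then by (F2), $u\cdot r_i\ne0$ for at least $M/5$ indices, except with probability at most $2^Ms^{-2M/5}$.

Outside these exceptional events, each of the $s$ columns has nonzero inner product with at least $M/5$ of the $2M$ vectors $x$. By averaging, at least $M/10$ of the vectors $x^TD$ have at least $s/20$ nonzero entries. Applying (F2) to the fresh vectors $y$, the total error is at most
$$s\,2^Ms^{-2M/5}+(s/20)^{-M/20}=t^{-\Omega(k)}.\qquad\square$$

For an adjacency matrix, $v^TAv$ is twice the answer to an **EC** query. Theorem 13, repetition and Proposition 9 therefore attain the $\Theta$-bound of Corollary 2 in polynomial time. Conversely, Theorem 1(d) shows that the exponent in Theorem 13 is optimal up to a constant factor when $k\le n/3$.

## 5 Discussion

Theorem 1 gives the order of the error exponent for all $k\le n/3$, but leaves its leading constant open in three windows. The first is $k=\Theta(\lg n)$ beyond the range of part (a), where we do not know exactly when repetition stops being optimal. The second is $k=\Theta(n/\lg n)$ beyond the range of part (b), where the constant moves from $1/4$ to $1/2$. The third is $k=\Theta(n)$. There, Propositions 6 and 9 place the point at which the error becomes zero between $(1/2-o(1))n$ and $2n$.

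Our polynomial-time verifier does not attain the constants $1/4$ and $1/2$, and it would be interesting to find one that does. Finally, our lower bounds concern typical graphs, which are dense. The corresponding trade-off for restricted classes, such as graphs with a given number of edges, is not determined here.
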